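# A short proof of the strong consistency of closed-form estimators for an exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vila, Nakano and Saulo proposed a closed-form shape estimator for a family of transformed gamma distributions, and stated its strong consistency under two asymptotic conditions on the generator. We prove consistency by differentiating a single function. The proof holds at each fixed parameter value and uses neither condition. It assumes only what their argument takes for granted: that the ratio of expectations giving the limit of the estimator is well defined. Counterexamples show that this assumption cannot be omitted.

**Keywords.** Exponential family · Closed-form estimator · Strong consistency · Stein identity.

**Mathematics Subject Classification (2010).** MSC 62F10 · MSC 62F12.

## 1 Introduction

When the likelihood equations of a model have no explicit solution, those of a larger model may still yield closed-form estimators. Such estimators do not maximize the likelihood, so their consistency needs a separate proof.

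This note gives such a proof for the densities

$$
f(y)=\frac{(\mu\sigma)^\mu}{\Gamma(\mu)}\,|T'(y)|\,T(y)^{\mu-1}\exp\{-\mu\sigma T(y)\},\qquad y>0,\quad \mu,\sigma>0. \tag{1}
$$

The generator $T$ is a known, strictly monotone, twice differentiable map of $(0,\infty)$ onto itself; it must be onto for (1) to integrate to one. Vila, Nakano and Saulo (2024a), henceforth VNS, derived closed-form estimators of $\mu$ and $\sigma$. Their main result, Theorem 4.3, concerns the strong consistency of the estimator of $\mu$. Their argument uses cumulant bounds, a Taylor lemma for expectations and an expansion as $\sigma\to\infty$. We replace all three by one exact identity.

Several earlier works are closely related. Ye and Chen (2017) treated the gamma case, which Tamae et al. (2020) reinterpreted through adjusted scores. Vila, Nakano and Saulo (2024b) proved consistency for power generators in a weighted version of (1). Ramos et al. (2021) include (1) in a theory of auxiliary estimating equations. They center the equations by definition, and their Theorem 2.1 obtains consistency in probability by a contraction argument.

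Closest to our approach is Stein's method of moments (Ebner et al., 2023). The VNS estimator has the form of the gamma estimators in their Example 3.7. Their Theorem 3.2 gives strong consistency for test functions that are assumed to satisfy the Stein identity, and in the present problem that identity is the point to be proved. We obtain it with no boundary conditions and no differentiation under the integral sign, by adapting the classical argument that an integrable location score has mean zero (see Hájek and Šidák, 1967, Chapter I).

Section 2 recalls the estimators and the statement of VNS. Section 3 contains the proof, followed by examples. Appendix A, which the proof does not use, shows that the assumptions are needed.

## 2 The estimators

Let $Y,Y_1,Y_2,\ldots$ be independent with density (1). By a change of variable, $Z=T(Y)$ has the gamma distribution with shape $\mu$ and rate $\mu\sigma$, so $\mathbb E[T(Y)]=1/\sigma$. Define

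$$
a(y)=1+\log y+\left[\frac{T''(y)}{T'(y)}-\frac{T'(y)}{T(y)}\right]y\log y,
\qquad
w(y)=\frac{T'(y)}{T(y)}\,y\log y .
$$

On the set where $T'=0$, which has probability zero, put $a=0$. Writing $\overline{\varphi}=n^{-1}\sum_{i=1}^n\varphi(Y_i)$, the estimators of VNS are

$$
\widehat\sigma=\frac1{\overline T},
\qquad
\widehat\mu=\frac{\overline a}{\widehat\sigma\,\overline{Tw}-\overline w}. \tag{2}
$$

Let $g_1=a\circ T^{-1}$. Theorem 4.3 of VNS asserts that $\widehat\mu\to\mu$ almost surely if

$$
o\!\left(\frac{\sigma^{-2}}{g_1(1/\sigma)}\right)=o(1),
\qquad
g_1''(1/\sigma)=o\big(\sigma^2g_1(1/\sigma)\big),
\qquad \sigma\to\infty. \tag{3}
$$

That theorem rests on their equations (15) and (17), which apply the strong law to the averages in (2) and then divide the limits. These two steps presuppose the following.

* **(A1)** The variables $a(Y)$, $w(Y)$ and $T(Y)w(Y)$ are integrable.
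* **(A2)** The limit of the denominator, $D=\mathbb E[(\sigma T(Y)-1)\,w(Y)]$, is not zero.

The ratio $\mathbb E[a(Y)]/D$ is the quantity that VNS call $I_{T_1}$. We state (A1) and (A2) explicitly because the theorem is false if either is omitted, even under (3); see Examples A.1 and A.2.

## 3 Large sample properties

The next result contains Theorem 4.3 of VNS, with conditions (3) removed.

**Theorem 3.1.** *Fix $\mu,\sigma>0$. Under (A1),*

$$
\mathbb E[a(Y)]=\mu D. \tag{4}
$$

*If (A2) also holds, then $(\widehat\mu,\widehat\sigma)\to(\mu,\sigma)$ almost surely.*

*Proof.* Let $G(y)=y\log(y)f(y)$. Since $T'$ does not change sign, $f$ and $G$ are differentiable. Where $f>0$, we have

$$
\frac{f'}{f}=\frac{T''}{T'}-\frac{T'}{T}-\mu(\sigma T-1)\frac{T'}{T},
$$

and hence

$$
G'=\big[a-\mu(\sigma T-1)w\big]f. \tag{5}
$$

A zero of $f$ is a minimum of $f$, so both sides of (5) vanish there.

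By (A1), $G'$ is integrable. The fundamental theorem of calculus then shows that $G$ has finite limits at $0$ and $\infty$, and that

$$
\mathbb E[a(Y)]-\mu D=G(\infty)-G(0+).
$$

If either limit were nonzero, then $f(y)\geqslant c/(y|\log y|)$ near that endpoint, for some $c>0$. This is impossible, because $f$ is a density and $\int \mathrm dy/(y|\log y|)$ diverges at both $0$ and $\infty$. This proves (4).

By the strong law, almost surely $\widehat\sigma\to\sigma$, the numerator of $\widehat\mu$ tends to $\mu D$, and its denominator tends to $D\neq0$. ∎

**Remark 3.2.** The fundamental theorem of calculus is used in the following form: an everywhere differentiable function with integrable derivative is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). If $T''$ is continuous, the elementary version suffices.

Conditions (3) and the expansion in VNS concern $\sigma\to\infty$, so their theorem might also be read as a statement about large $\sigma$. For that reading, (A2) need not be assumed. We use only that $g_1$ is continuous and nonzero near $0$, which is required for (3) to make sense.

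**Proposition 3.3.** *Suppose that (A1) holds at $(\mu,\sigma_0)$, and that $g_1$ is continuous and has no zero on some interval $(0,\varepsilon)$. Then $\widehat\mu$ is strongly consistent at $(\mu,\sigma)$ for every sufficiently large $\sigma$.*

*Proof.* For $\sigma\geqslant\sigma_0$, the density at $(\mu,\sigma)$ is at most a constant times the density at $(\mu,\sigma_0)$, so (A1) persists. By (4), $D$ is a positive multiple of

$$
\int_0^\infty g_1(z)\,z^{\mu-1}e^{\mu\sigma(\varepsilon-z)}\,\mathrm dz .
$$

As $\sigma\to\infty$, the part over $(0,\varepsilon)$ tends to $+\infty$ or $-\infty$ by monotone convergence. The part over $(\varepsilon,\infty)$ tends to $0$ by dominated convergence. Thus $D\ne0$ for large $\sigma$, and Theorem 3.1 applies. ∎

For the generators in Proposition 4.1 and Examples 4.1–4.3 of VNS, both assumptions hold at every parameter value. To see this, it is enough to check that

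$$
a>0
\qquad\text{and}\qquad
|a|+|w|\leqslant C\,(1+T+|\log T|)^2\quad\text{for some } C>0. \tag{6}
$$

The bound gives (A1), because $Z$ and $\log Z$ have moments of all positive orders. Positivity and (4) then give (A2).

**Example 3.1.** If $T(y)=cy^{s}$ with $c>0$ and $s\neq0$, then $a=1$ and $w=\log(T/c)$. Hence (6) holds.

**Example 3.2.** If $T(y)=e^y-1$, then

$$
a(y)=1+\left[1-\frac{y}{e^y-1}\right]\log y,\qquad |w(y)|\leqslant(1+y)|\log y|.
$$

The bracket lies between $0$ and $\min\{1,y\}$, and $y\log y\geqslant-1/e$, so $a\geqslant1-1/e$. Since $y\leqslant T$ and $|\log y|=O(1+|\log T|)$, (6) holds.

**Example 3.3.** If $T(y)=\log(1+y)$, put $\rho(y)=y/[(1+y)\log(1+y)]$, which lies between $1/(1+y)$ and $1$. Then

$$
a(y)=1+\left[\frac1{1+y}-\rho(y)\right]\log y,\qquad w(y)=\rho(y)\log y.
$$

Thus $a\geqslant1$ for $y\leqslant1$, and $a>1-\rho(y)\log y>0$ for $y>1$. Since $|\log y|=O(1+T+|\log T|)$, (6) holds.

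**Example 3.4.** If $T(y)=\exp(y-1/y)$, then

$$
a(y)=1+\frac{y^2-1}{y^2+1}\log y\geqslant1,\qquad w(y)=\left(y+\frac1y\right)\log y.
$$

Since $|\log y|\leqslant y+1/y\leqslant2+|\log T|$, (6) holds.

## Appendix A. Some complementary results

Here we prove a converse to Theorem 3.1 and show that (3) implies neither (A1) nor (A2). We use three standard facts (see Durrett, 2019). In the first two, $S_n$ is a sum of $n$ independent, identically distributed real variables.

1. If $S_n/n$ converges almost surely to a finite constant, then the summands are integrable and that constant is their mean.
2. If the summands are integrable with mean zero, then almost surely $|S_n|\leqslant1$ infinitely often (Chung and Fuchs, 1951).
3. If $(\mathcal F_n)$ is a filtration, $E_n\in\mathcal F_{n+1}$ and $\sum_n\mathbb P(E_n\mid\mathcal F_n)=\infty$ almost surely, then almost surely infinitely many $E_n$ occur (Lévy's form of the Borel–Cantelli lemma).

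**Proposition A.1.** *Suppose that $w(Y)$ and $T(Y)w(Y)$ are integrable. Then $\widehat\mu$ is strongly consistent if and only if (A1) and (A2) hold.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, index the estimators by the sample size and write $\widehat\mu_n=A_n/B_n$, where

$$
A_n=\sum_{i=1}^n a(Y_i),\qquad
B_n=nR_n-\sum_{i=1}^n w(Y_i),\qquad
R_n=\frac{\sum_{i=1}^nT(Y_i)w(Y_i)}{\sum_{i=1}^nT(Y_i)}.
$$

Assume that $\widehat\mu_n\to\mu$ almost surely. Since $B_n/n\to D$, we get $A_n/n\to\mu D$, and fact 1 gives (A1).

Suppose that $D=0$. Then $\mathbb E[a(Y)]=0$, and $R_n\to m:=\mathbb E[w(Y)]$ almost surely. Put

$$
h=a-\mu(\sigma T-1)(w-m).
$$

We first show that $\mathbb P(h(Y)\neq0)>0$. Let $k=\pm(\mu\sigma T)^\mu e^{-\mu\sigma T}/\Gamma(\mu)$, with the plus sign if $T$ increases and the minus sign otherwise. Then $G=wk$ and $k'=-\mu(\sigma T-1)f$, so (5) gives $[(w-m)k]'=hf$. Both $G$ and $k$ tend to zero at the endpoints. Thus $h(Y)=0$ almost surely would force $w\equiv m$. As $w(1)=0$, this would give $T'(y)=0$ for all $y\ne1$, contradicting strict monotonicity.

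Consequently, there are $\eta>0$ and a Borel set $K$ with $\mathbb P(Y\in K)>0$, on which $|h|\geqslant\eta$ and $a$, $w$, $T$ are bounded. By facts 2 and 3, almost surely there are infinitely many $n$ with $|A_n|\leqslant1$ and $Y_{n+1}\in K$. Along these $n$, both $A_n$ and $A_{n+1}$ are bounded. Therefore

$$
\Delta_j:=A_j-\mu B_j=A_j\left(1-\frac{\mu}{\widehat\mu_j}\right)\longrightarrow0,\qquad j=n,\,n+1. \tag{7}
$$

On the other hand, the definition of $R_n$ gives

$$
(n+1)(R_{n+1}-R_n)=\widehat\sigma_{n+1}T(Y_{n+1})\,[w(Y_{n+1})-R_n].
$$

Along the same $n$, it follows that

$$
\Delta_{n+1}-\Delta_n
=a(Y_{n+1})-\mu\big[\widehat\sigma_{n+1}T(Y_{n+1})-1\big]\big[w(Y_{n+1})-R_n\big]
=h(Y_{n+1})+o(1).
$$

Since $|h(Y_{n+1})|\geqslant\eta$, this contradicts (7). Hence $D\ne0$. ∎

In both examples below, $T$ is analytic at $0$ with $T(0)=0<T'(0)$. For any such generator, the function $1+y(T''/T'-T'/T)$ is analytic at $0$ and vanishes there, and $\log T^{-1}(z)-\log z$ is analytic at $0$. Hence

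$$
g_1(z)=1+q(z)\log z+r(z),
$$

with $q$ and $r$ analytic at $0$ and $q(0)=r(0)=0$. It follows that $g_1(z)\to1$ and $z^2g_1''(z)\to0$ as $z\downarrow0$, so (3) holds.

**Example A.1** (failure of (A2)). Fix $\mu,\sigma>0$ and take the Gompertz generator $T(y)=e^{\delta y}-1$, $\delta>0$, from Table 1 of VNS. The bound in (6) follows as in Example 3.2, so (A1) holds. Here

$$
g_1(z)=1+q(z)\big[\log\log(1+z)-\log\delta\big],\qquad q(z)=1-\frac{\log(1+z)}{z}\in(0,1).
$$

The distribution of $Z$ does not depend on $\delta$, so we may choose

$$
\log\delta=\frac{1+\mathbb E[q(Z)\log\log(1+Z)]}{\mathbb E[q(Z)]}.
$$

Then $\mathbb E[a(Y)]=\mathbb E[g_1(Z)]=0$, and $D=0$ by (4). By Proposition A.1, $\widehat\mu$ is not strongly consistent at $(\mu,\sigma)$.

**Example A.2** (failure of (A1)). Let $T(y)=\int_0^y[2+\sin(e^{t^2})]\,\mathrm dt$. Then $y\leqslant T(y)\leqslant3y$ and $|w(y)|\leqslant3|\log y|$, so $\log Y$, $w(Y)$ and $T(Y)w(Y)$ are integrable. Write $a=1+\log y-w+y\log(y)\,T''/T'$. For large $y$, the last term satisfies

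$$
\left|y\log(y)\frac{T''(y)}{T'(y)}\right|f(y)\geqslant e^{-y^2}|T''(y)|=2y\,|\cos(e^{y^2})|.
$$

The substitution $v=e^{y^2}$ turns the integral of the right-hand side into $\int^\infty|\cos v|\,\mathrm dv/v=\infty$. Thus $a(Y)$ is not integrable. By Proposition A.1, $\widehat\mu$ is not strongly consistent at any $(\mu,\sigma)$.
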